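# Technical Note: Semi-Stable Reasoning Climbs the Boolean Hierarchy as Arguments Lose Self-Defence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An argumentation framework is symmetric and free of self-attacks exactly if each of its arguments is admissible on its own. We study frameworks in which at most $k$ arguments fail this test. For every fixed $k\ge 3$, credulous and skeptical acceptance under semi-stable semantics can then be decided in polynomial time with $k-1$ adaptive NP queries. Fewer queries do not suffice unless the polynomial hierarchy collapses. If we instead bound by a fixed $k\ge1$ the number of arguments that survive repeated deletion of self-defending arguments, credulous semi-stable acceptance is complete for level $2^k+1$ of the Boolean hierarchy. The same holds if at most $k$ arguments are reachable from odd cycles.

## 1 Overview

Reasoning in symmetric argumentation frameworks (AFs) without self-attacks is tractable, but it becomes NP- or coNP-hard at distance 1 from this class [14]. Dvořák [8] showed that a constant distance even gives hardness for the second level of the polynomial hierarchy, for preferred, semi-stable and stage semantics alike.

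This distance counts the arguments one has to delete in order to destroy all one-way attacks, and it allows deleting either end of an attack. The reductions in [8] use this freedom differently. For stage semantics, the four deleted arguments are the only *targets* of one-way attacks. For preferred and semi-stable semantics the number of targets is unbounded. We ask whether this is necessary: *how hard is reasoning if only $k$ arguments are unable to defend themselves?*

We write $vul(F)$ for the set of these *vulnerable* arguments, and we also consider two related sets. The set $core(F)\subseteq vul(F)$ is what remains when non-vulnerable arguments are deleted repeatedly. It is empty for symmetric and for acyclic AFs. The set $odd(F)$ consists of the arguments reachable from an odd cycle. It is empty for bipartite and for acyclic AFs.

| | $\lvert vul(F)\rvert\le k$ | $\lvert core(F)\rvert\le k$, and likewise $\lvert odd(F)\rvert\le k$ |
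|---|---|---|
| $Skept_{prf}$ | coNP-complete | coNP-complete |
| $Cred_{sem}$, complement of $Skept_{sem}$ | $\mathrm{BH}_{2^{k-2}}$-hard, in $\mathrm{BH}_{2^{k-1}-1}$ (for $k\ge3$) | $\mathrm{BH}_{2^k+1}$-complete |
| NP queries for $sem$ | exactly $k-1$ (for $k\ge3$) | exactly $k+1$ |
| $Cred_{stg}$, complement of $Skept_{stg}$ | $\Sigma_2^P$-complete (for $k\ge4$) [8] | $\Sigma_2^P$-complete [8] |

Table 1: Complexity for fixed $k\geq 1$. The lower bounds on queries assume that the polynomial hierarchy does not collapse.

Table 1 gives the answer; its last row is read off from Reduction 6 and Theorem 6 of [8]. The three semantics now behave differently. Preferred reasoning stays on the first level, and stage reasoning reaches the second. Semi-stable reasoning climbs the Boolean hierarchy $\mathrm{BH}_1=\mathrm{NP},\ \mathrm{BH}_2=\mathrm{DP},\dots$ between them, and each further argument costs exactly one more SAT call. For $vul$ we determine the number of calls exactly, but the level only up to a factor of two. With a logarithmic bound on any of the three sets, semi-stable reasoning is $\Theta_2^P$-complete.

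For unrestricted AFs, semi-stable reasoning was shown $\Theta_2^P$-hard in [7] and complete for the second level in [10]. The work closest to ours is by Dvořák, Järvisalo, Wallner and Woltran [9], who study classes of intermediate complexity as a basis for SAT-based solvers. In particular, they place semi-stable reasoning in $\mathrm{P}^{\mathrm{NP}}$ when every semi-stable extension leaves at most a fixed number $k$ of arguments undecided. We also settle this case: credulous acceptance is $\mathrm{BH}_3$-complete for $k=1$ and $\Theta_2^P$-complete for each $k\ge2$.

The note has two further sections:

- Section 2 fixes notation and states the facts we need from complexity theory.
- Section 3 contains the reductions and the upper bounds.

## 2 Preliminaries

We use Dung's frameworks [6], always assumed to be finite.

**Definition 1.** *An AF is a directed graph $F=(A,R)$, and $x$* attacks *$y$ if $(x,y)\in R$. A set attacks $y$ if one of its members does. The AF induced by $Y\subseteq A$ is $F[Y]$. The* range *$E^+$ of $E\subseteq A$ consists of $E$ and the arguments it attacks. We call $U(E)=A\setminus E^+$ the* undecided set *of $E$.*

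**Definition 2.** *A set $E$ is* conflict-free *if it attacks none of its members, and* admissible *if it also attacks every attacker of its members. It is*

- stable *if it is conflict-free and $U(E)=\emptyset$;*
- preferred *($prf$) if it is a $\subseteq$-maximal admissible set;*
- semi-stable *($sem$) if it is admissible and $U(E)$ is $\subseteq$-minimal among admissible sets;*
- stage *($stg$) if it is conflict-free and $U(E)$ is $\subseteq$-minimal among conflict-free sets.*

Equivalently, the semi-stable extensions are the preferred extensions whose undecided set is minimal among preferred extensions. Given $F$ and $a\in A$, the problem $Cred_\sigma$ asks whether some $\sigma$-extension contains $a$, and $Skept_\sigma$ asks whether all do.

**Definition 3.** *An attack $(x,y)$ is* one-way *if $x=y$ or $(y,x)\notin R$. A set $Y$ is* locked *if each of its members is the target of a one-way attack from $Y$. We define:*

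- *$vul(F)$ as the set of targets of one-way attacks;*
- *$core(F)$ as the largest locked set, that is, the union of all locked sets;*
- *$odd(F)$ as the set of arguments on or reachable from a directed odd cycle, where self-attacks count as odd cycles.*

All three sets are computable in polynomial time. Every locked set lies in $vul(F)$, and every conflict-free set disjoint from $vul(F)$ is admissible.

A language $L$ belongs to $\mathrm{BH}_m$ if there are NP languages $L_1\supseteq\dots\supseteq L_m$ such that $L$ consists of the words lying in an odd number of them [3]. The complements of these languages form $\mathrm{coBH}_m$. The class $\Theta_2^P$ is polynomial time with logarithmically many adaptive NP queries or, equivalently, polynomially many parallel ones [16].

A *chain* is a sequence $\Phi=(\varphi_1,\dots,\varphi_m)$ of CNF formulae whose satisfiable members are exactly $\varphi_1,\dots,\varphi_r$, for some $r=r(\Phi)\ge0$. We use the following standard facts.

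- **(F1)** For each $L\in\mathrm{BH}_m$ there is a polynomial-time map from words to chains of length $m$ such that a word is in $L$ iff $r(\Phi)$ is odd. This follows from Cook's theorem. For $L\in\Theta_2^P$ the same holds with chains of polynomial length [16].
- **(F2)** For fixed $q$, a language decidable in polynomial time with $q$ adaptive NP queries lies in $\mathrm{BH}_{2^q}\cap\mathrm{coBH}_{2^q}$ [2]. If $\mathrm{BH}_m=\mathrm{coBH}_m$, the polynomial hierarchy collapses [12]. Barring a collapse, a $\mathrm{BH}_{2^q}$-hard problem and its complement therefore need more than $q$ queries.

## 3 Technical Results

We first locate the undecided arguments. Part 1 of the next lemma is the known modularization property (see [1]). Part 2 is a local form of the kernel theorems of Duchet [5] and Richardson [15]. Recent conditions under which no argument stays undecided are given in [17].

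**Lemma 1.** *Let $E$ be admissible in $F$ and let $U=U(E)$.*

1. *There is no attack between $E$ and $U$. If $D$ is admissible in $F[U]$, then $E\cup D$ is admissible in $F$. The set $E$ is preferred iff $F[U]$ has no nonempty admissible set.*
2. *If $E$ is preferred, then $U$ is locked and $U\subseteq core(F)\cap odd(F)$.*
3. *If $|core(F)|\le k$ or $|odd(F)|\le k$, one can test in time $2^k|A|^{O(1)}$ whether $E$ is preferred. If $|core(F)|\le k$, one can extend $E$ to a preferred extension within the same time.*

*Proof.*

1. The set $E$ does not attack $U$. It attacks all its attackers, so none of them lies in $U$. An attacker of $D$ is attacked by $D$ if it lies in $U$, and by $E$ otherwise. Hence $E\cup D$ is admissible. Conversely, let $E'\supsetneq E$ be admissible. Then $E'\setminus E\subseteq U$, and its attackers in $U$ are attacked by $E'$ but not by $E$. So $E'\setminus E$ is admissible in $F[U]$.

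2. If $x\in U$ receives no one-way attack from $U$, then $\{x\}$ is admissible in $F[U]$, contrary to part 1. So $U$ is locked. Now suppose that $Y=U\setminus odd(F)$ is nonempty. Every AF without odd cycles has a stable extension [15], so $F[Y]$ has one, and it is nonempty. As $odd(F)$ does not attack $Y$, this extension is admissible in $F[U]$, again contrary to part 1.

3. For the test, reject if $|U|>k$ and otherwise inspect all subsets of $U$. To extend $E$, add nonempty admissible sets of $F[U]$ as long as possible, updating $U$ each time. If $U$ is not locked, a singleton will do. If it is locked, then $|U|\le k$ and we inspect all subsets. □

**Theorem 1.** *For fixed $k\ge1$ and $\lambda\in\{vul,core,odd\}$, the problem $Skept_{prf}$ is coNP-complete for AFs with $|\lambda(F)|\le k$.*

*Proof.* By Lemma 1 we can guess and verify a preferred extension omitting the given argument.

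Hardness follows from a standard construction (cf. [4, 14]). Take a CNF in which each clause is all-positive or all-negative. Its literals and clauses become arguments, with mutual attacks between complementary literals and between each clause and its literals. Every clause attacks an argument $t$, and $t$ and $\bar t$ attack each other. Only $t$ is vulnerable and there is no odd cycle, so all preferred extensions are stable. Thus $\bar t$ is skeptically accepted iff no admissible set contains $t$, that is, iff the formula is unsatisfiable. □

Our lower bounds for semi-stable semantics use the following sequences of sets.

**Definition 4.** *A* ladder *of length $m$ in a set $K$ is a sequence $W_0,\dots,W_m$ of subsets of $K$ such that for every odd $i$:*

- **(L1)** *$W_i\subsetneq W_{i+1}$, provided that $i<m$;*
- **(L2)** *there is no $j<i$ with $W_i\subsetneq W_j$.*

**Lemma 2.** *If $|K|=k\ge1$, then $K$ has ladders of all lengths up to $2^k+1$.*

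*Proof.* Fix $z\in K$ and list the subsets of $K\setminus\{z\}$ as $Y_1,\dots,Y_{2^{k-1}}$ by nondecreasing size. Put
$$W_0=\emptyset,\qquad W_{2j-1}=Y_j,\qquad W_{2j}=Y_j\cup\{z\},\qquad W_{2^k+1}=K.$$
Condition (L1) is clear. Condition (L2) is trivial for the last set, and it holds for the others because $Y_j\subseteq Y_l\cup\{z\}$ implies $j\le l$. Finally, every initial segment of a ladder is a ladder. □

We assume that the formulae of a chain have pairwise disjoint atoms and that each can be falsified. The latter is ensured by adding a unit clause on a fresh atom. Let $X$ be the set of atoms and $\bar X$ the set of their negations. Let $C_i$ be the set of clauses of $\varphi_i$, and let $C$ be the disjoint union of these sets. We let $\varphi_0$ be the empty conjunction, so that $C_0=\emptyset$.

**Reduction 1.** *For a chain $\Phi$ and a ladder $W$ in $K$, both of length $m$, define $F^1_{\Phi,W}=(A,R)$ by*

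$$
\begin{aligned}
A={}&X\cup\bar X\cup C\cup\{s_0,\dots,s_m\}\cup\{a,\bar a\}\cup K,\\
R={}&\{(x,\bar x),(\bar x,x)\mid x\in X\}\cup\{(l,c)\mid c\in C,\ l\text{ a literal of }c\}\cup{}\\
&\{(c,s_i)\mid c\in C_i\}\cup\{(s_j,s_i)\mid i<j\}\cup{}\\
&\{(s_i,a)\mid i\text{ even}\}\cup\{(a,\bar a)\}\cup{}\\
&\{(s_i,w)\mid w\in W_i\}\cup\{(w,w)\mid w\in K\}.
\end{aligned}
$$

We call the $s_i$ *selectors*. The only cycles are the pairs $x,\bar x$ and the self-attacks, and members of $K$ attack only themselves. Hence $core(F^1_{\Phi,W})=odd(F^1_{\Phi,W})=K$.

**Proposition 1.** *For semi-stable semantics in $F^1_{\Phi,W}$, these statements are equivalent:*

1. *$r(\Phi)$ is odd.*
2. *$a$ is credulously accepted.*
3. *$\bar a$ is not skeptically accepted.*

*Proof.* Let $r=r(\Phi)$ and let $E$ be preferred. By Lemma 1, an argument outside $K$ belongs to $E$ iff $E$ does not attack it. So the literals in $E$ form a truth assignment, and the clauses in $E$ are the false ones. Consequently $E$ contains exactly one selector $s_i$, where $i\le r$ is the largest index for which $\varphi_i$ is true. Moreover $U(E)=K\setminus W_i$. Exactly one of $a,\bar a$ is in $E$, and it is $a$ iff $i$ is odd.

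Every $i\le r$ occurs in this way. Indeed, take an assignment that satisfies $\varphi_i$ and falsifies all later formulae. The set just described for this assignment is admissible and contains $s_i$, so it extends to a preferred extension with that selector.

If $r$ is odd, a preferred extension containing $s_r$ is semi-stable by (L2). If $r$ is even, every odd $i\le r$ has $i+1\le r$. By (L1), no extension containing such an $s_i$ is semi-stable. □

For the upper bounds we use the mind-change technique (see [2]). Fix an AF $F$ and a query argument. When deciding $Cred_{sem}$, call a set *marked* if it contains that argument. When deciding the complement of $Skept_{sem}$, call it marked if it does not.

A *witness* of a family $\mathcal E\subseteq prf(F)$ is a marked $E\in\mathcal E$ such that no $E'\in\mathcal E$ has $U(E')\subsetneq U(E)$. The family is *positive* if it has a witness, and *negative* otherwise. In both problems the task is to decide whether $prf(F)$ is positive.

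A *run* of length $\ell$ from $\mathcal E_0$ is a sequence $\mathcal E_0\subseteq\dots\subseteq\mathcal E_\ell\subseteq prf(F)$ of families of alternating sign. Let $\mu(\mathcal E_0)$ be the largest length of such a run.

**Lemma 3.** *Let $|core(F)|\le k$ or $|odd(F)|\le k$, and let $\mathcal E_0\subseteq prf(F)$ be given.*

1. *The families $prf(F)$ and $\mathcal E_0$ have the same sign iff $\mu(\mathcal E_0)$ is even.*
2. *The statement $\mu(\mathcal E_0)\ge j$ can be verified nondeterministically in time polynomial in $2^k$, $|A|$ and $|\mathcal E_0|$.*

*Proof.* The last family of a longest run has the sign of $prf(F)$, since otherwise we could append $prf(F)$. This gives part 1.

The sign of a family depends only on which *types* occur in it, where the type of $E$ records $U(E)$ and whether $E$ is marked. By Lemma 1 there are at most $2^{k+1}$ types. It therefore suffices to guess at most that many extensions, together with the steps at which they enter the run. Lemma 1(3) verifies that they are preferred. □

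Call a step from a positive to a negative family a *descent*. A run with $d$ descents has length at most $2d+1$, and at most $2d$ if it starts from a positive family.

For the $i$-th descent, let $U_i$ be the undecided set of a witness before the step. Some member of the family after the step has an undecided set $V_i\subsetneq U_i$. Since this member stays in all later families, we have

$$V_i\subsetneq U_i\ \text{ for all } i,\qquad\text{and}\qquad V_i\subsetneq U_j\ \text{ for no } i<j. \tag{1}$$

The next lemma can be obtained from the skew Bollobás inequality of Frankl [11] and Kalai [13], applied to each cardinality separately. We give a direct proof.

**Lemma 4.** *If subsets $U_1,V_1,\dots,U_d,V_d$ of a $k$-element set $K$ satisfy (1), then $d\le2^{k-1}$.*

*Proof.* Shrink each $U_i$ to $V_i$ plus one element. This preserves (1). Let $M$ be the matrix over $\mathrm{GF}(2)$, indexed by the subsets of $K$, with $M[V,U]=1$ iff $V\subseteq U$ and $|U\setminus V|=1$.

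Exactly two sets lie strictly between $V\subseteq U$ when $|U\setminus V|=2$, so $M^2=0$. Thus the image of $M$ lies in its kernel, and $M$ has rank at most $2^{k-1}$. By (1), the matrix $(M[V_i,U_j])_{i,j\le d}$ is triangular with unit diagonal. Hence $M$ has rank at least $d$. □

**Theorem 2.** *Fix $k\ge1$ and $\lambda\in\{core,odd\}$. For AFs with $|\lambda(F)|\le k$, the problem $Cred_{sem}$ is $\mathrm{BH}_{2^k+1}$-complete and $Skept_{sem}$ is $\mathrm{coBH}_{2^k+1}$-complete. Both are decidable in polynomial time with $k+1$ adaptive NP queries, but not with $k$ unless the polynomial hierarchy collapses.*

*Proof.* Hardness follows from (F1), Lemma 2 and Proposition 1. The lower bound on queries then follows from (F2).

For membership, start from the empty family, which is negative. Lemmas 1 and 4 give $\mu(\emptyset)\le2^k+1$. By Lemma 3, the conditions $\mu(\emptyset)\ge j$ for $1\le j\le2^k+1$ define nested NP languages, and $prf(F)$ is positive iff an odd number of them hold. Finally, $\mu(\emptyset)$ takes at most $2^k+2\le2^{k+1}$ values, so binary search finds it with $k+1$ queries. □

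Reduction 1 has many vulnerable arguments. To avoid them, we let all formulae share a single satisfiability test. As in [8, 10], passing the test is rewarded by an attack on a self-attacking argument $b$.

**Reduction 2.** *Let $\Phi$ be a chain and $W$ a ladder in $K$, both of even length $m\ge2$. The AF $F^2_{\Phi,W}$ has the arguments*
$$X\cup\bar X\cup C\cup\{s_0,\dots,s_m\}\cup\{a,\bar a,t,b\}\cup K.$$
*It has attacks in both directions for the pairs in*
$$
\begin{aligned}
&\{(x,\bar x)\mid x\in X\}\cup\{(l,c)\mid c\in C,\ l\text{ a literal of }c\}\cup{}\\
&\{(s_i,s_j)\mid i\ne j\}\cup\{(s_i,c)\mid c\in C\setminus C_i\}\cup{}\\
&\{(a,\bar a)\}\cup\{(s_i,a)\mid i\text{ even}\}\cup\{(s_i,\bar a)\mid i\text{ odd}\},
\end{aligned}
$$
*and the one-way attacks*
$$\{(c,t)\mid c\in C\}\cup\{(t,b),(b,b)\}\cup\{(s_i,w)\mid w\in W_i\}\cup\{(w,w)\mid w\in K\}.$$

Here $vul(F^2_{\Phi,W})=K\cup\{t,b\}$ and $core(F^2_{\Phi,W})=K\cup\{b\}$.

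**Proposition 2.** *The three statements of Proposition 1 are also equivalent for $F^2_{\Phi,W}$.*

*Proof.* Let $r=r(\Phi)$. A preferred extension $E$ has $U(E)\subseteq K\cup\{b\}$ and contains at most one selector. If it contains $s_i$, then $U(E)\cap K=K\setminus W_i$. In that case it also contains exactly one of $a,\bar a$, which is $a$ iff $i$ is odd.

For $i\le r$, the literals of a model of $\varphi_i$ together with $s_i$ and $t$ form an admissible set, because the literals attack $C_i$ and $s_i$ attacks the other clauses. Extend it to a preferred extension $E_i$. Then $U(E_i)=K\setminus W_i$.

Conversely, let $E$ be preferred with $b\notin U(E)$. Then $t\in E$, so $E$ contains no clause and attacks every clause. Further, $E$ contains a selector: otherwise it would need both $a$ and $\bar a$ to attack $s_0$ and $s_1$. If this selector is $s_i$, the clauses in $C_i$ must be attacked by literals of $E$. Hence $i\le r$ and $U(E)=K\setminus W_i$.

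In particular, a preferred extension without a selector has the undecided set $K\cup\{b\}\supsetneq U(E_0)$ and is not semi-stable. This shows that statements 2 and 3 are equivalent.

If $r$ is odd, then $E_r$ is semi-stable by (L2), and it contains $a$.

Now let $r$ be even, and let $E$ be preferred with $s_i\in E$ for an odd $i$. Note that $i<m$. If $b\notin U(E)$, then $i+1\le r$, and $U(E_{i+1})\subsetneq U(E)$ by (L1). If $b\in U(E)$, extend the admissible set $\{s_{i+1}\}$ to a preferred extension $E'$. Then
$$U(E')\subseteq(K\setminus W_{i+1})\cup\{b\}\subsetneq U(E).$$
In both cases $E$ is not semi-stable, so $a$ is not credulously accepted. □

For $k$ vulnerable arguments, Reduction 2 will force $k-1$ queries, whereas Theorem 2 uses $k+1$. We save two queries by starting the runs from a better family.

Until Theorem 3, fix $k\ge3$ and let $K=vul(F)$ satisfy $|K|\le k$. For every admissible set with at most $k$ elements, compute one preferred extension containing it, and let $\mathcal B$ be the resulting family. By Lemma 1 this takes polynomial time. Call $V$ *hidden* if $V=U(E)$ for some preferred $E$, but $U(B)\not\subseteq V$ for all $B\in\mathcal B$. Hidden sets are locked subsets of $K$.

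**Lemma 5.** *For every hidden set $V$ there are distinct $t,b\in K\setminus V$ such that $t$ attacks $b$, $t$ does not attack itself, and there is no attack between $t$ and $V$.*

*Proof.* Let $V=U(E)$ with $E$ preferred, and put $T=E\cap K$. By Lemma 1(1) it suffices to show that $T$ attacks some member of $K$.

Suppose not. Then every argument of $K\setminus(T\cup V)$ has an attacker in $E\setminus K$. Choose one for each. The chosen arguments form a conflict-free set of at most $k$ non-vulnerable arguments. This set is admissible, so it lies in some $B\in\mathcal B$, and $U(B)\subseteq T\cup V$.

No member of $T$ has an attacker in $T\cup V$. Since $U(B)$ is locked, we get $U(B)\subseteq V$, a contradiction. □

**Lemma 6.** *There are at most $2^{|K|-2}$ hidden sets. If there are exactly that many, then $\emptyset$ and some set of size $|K|-2$ are hidden.*

*Proof.* For $Y\subseteq K$, let $Y^\circ$ be its largest locked subset. For a locked set $V$ put
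$$Z(V)=\{z\in K\setminus V\mid V\cup\{z\}\text{ is not locked}\}.$$
Thus $z\in K\setminus V$ lies in $Z(V)$ iff it neither attacks itself nor receives a one-way attack from $V$.

Let $V$ be hidden, with $t,b$ as in Lemma 5, so that $t\in Z(V)$. We choose a two-element set $P\subseteq K\setminus V$ and call the four sets $Y$ with $V\subseteq Y\subseteq V\cup P$ the *block* of $V$.

- If $|Z(V)|\ge2$, let $P$ consist of two members of $Z(V)$. They cannot both attack each other one-way, so $V\cup P$ is not locked. Hence $Y^\circ=V$ throughout the block.

- If $Z(V)=\{t\}$, let $P=\{t,b\}$. Then $V'=V\cup\{b\}$ is locked. We have $Z(V')\subseteq Z(V)$, and $t\in Z(V')$ because $t$ attacks $b$. So $Z(V')=\{t\}$, and $Y^\circ\in\{V,V'\}$ throughout the block. The only member of $Z(V')$ attacks a member of $V'$, so $V'$ is not hidden, by Lemma 5.

Any $Y$ in the block of $V$ now determines $V$. If $Y^\circ$ is hidden, it equals $V$. Otherwise $V$ arises from $Y^\circ$ by removing the argument attacked by the unique member of $Z(Y^\circ)$.

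The blocks are therefore disjoint, which proves the bound. In the case of equality they cover all subsets of $K$. The blocks containing $\emptyset$ and $K$ then yield the second claim. □

**Proposition 3.** *Every run from $\mathcal B$ has at most $2^{k-2}-1$ descents.*

*Proof.* Take the sets $U_i,V_i$ of the run. As all its families contain $\mathcal B$, no $B\in\mathcal B$ has $U(B)\subsetneq U_i$. So each $V_i$ is hidden, and by (1) the $V_i$ are distinct.

Suppose there are at least $2^{k-2}$ descents. By Lemma 6, $|K|=k$ and every hidden set occurs among the $V_i$. Also $\emptyset$ is hidden, so $F$ has a stable extension $S$. Finally, some $V=V_i$ has size $k-2\geq 1$. With $t,b$ from Lemma 5 we have $K=V\cup\{t,b\}$.

The only possible attacker of $t$ in $K$ is $b$, which $t$ attacks. Hence $t$ lies in no locked set. Since $U_i\supsetneq V$ is locked, $U_i=K\setminus\{t\}$. Every $B\in\mathcal B$ has $U(B)\subseteq K\setminus\{t\}$, and we have seen that the inclusion cannot be strict. By the choice of $\mathcal B$:

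$(*)$ No admissible set with at most $k$ elements has a member of $K\setminus\{t\}$ in its range.

Applying $(*)$ to the singletons $\{y\}$ with $y\notin K$ shows that all attackers of members of $K\setminus\{t\}$ lie in $K$. We distinguish two cases.

- Let $b\notin S$. All attackers of $V$ lie in $V\cup\{b\}$, so $S\cap V$ is stable in $F[V]$. It is nonempty because $V\ne\emptyset$. This contradicts Lemma 1(1), since $V$ is the undecided set of a preferred extension.

- Let $b\in S$. Then $t\notin S$, so some $y\in S$ attacks $t$. The set $Q=(S\cap K)\cup\{y\}$ is conflict-free, has at most $k$ elements and attacks all of $K\setminus S$. Every attacker of $S\cap K$ lies in $K\setminus S$, and $y$ defends itself if $y\notin K$. So $Q$ is admissible. As $b\in Q$, this contradicts $(*)$. □

**Theorem 3.** *Fix $k\ge3$. For AFs with $|vul(F)|\le k$, both $Cred_{sem}$ and the complement of $Skept_{sem}$ are $\mathrm{BH}_{2^{k-2}}$-hard and belong to $\mathrm{BH}_{2^{k-1}-1}$. They are decidable in polynomial time with $k-1$ adaptive NP queries, but not with $k-2$ unless the polynomial hierarchy collapses.*

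*Proof.* For the lower bounds, apply Proposition 2 to a ladder of length $2^{k-2}$ in a set of size $k-2$, and use (F1) and (F2).

For the upper bounds, compute $\mathcal B$ and its sign. Put $\nu=\mu(\mathcal B)$ if $\mathcal B$ is negative, and $\nu=\mu(\mathcal B)+1$ otherwise. In both cases Proposition 3 gives
$$\nu\le2(2^{k-2}-1)+1=2^{k-1}-1.$$
By Lemma 3, the conditions $\nu\ge j$ are in NP, and $prf(F)$ is positive iff $\nu$ is odd. This gives membership in $\mathrm{BH}_{2^{k-1}-1}$, and binary search finds $\nu$ with $k-1$ queries. □

The hardness results in Theorems 2 and 3 also hold for AFs without self-attacks if the bound on the set size is raised from $k$ to $k+3$. To see this, add a fresh directed 3-cycle and replace each self-attack by an attack from one argument of that cycle. The admissible sets do not change, and every undecided set gains the three new arguments.

Next we let the bound grow with the size of the AF.

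**Theorem 4.** *Let $\lambda\in\{vul,core,odd\}$. For AFs with $|\lambda(F)|\le\log_2|A|$, the problems $Cred_{sem}$ and $Skept_{sem}$ are $\Theta_2^P$-complete.*

*Proof.* Recall that $core(F)\subseteq vul(F)$. By Lemmas 1 and 4 we have $\mu(\emptyset)\le|A|+1$. By Lemma 3, binary search finds this number with $O(\log|A|)$ NP queries.

For hardness, pad a chain from (F1) with unsatisfiable formulae until its length is a power $2^h\ge2$. Take a ladder of this length in a set of size $h$. Apply Reduction 1 for $core$ and $odd$, and Reduction 2 for $vul$. Then add isolated arguments until $|A|\ge2^{h+2}$. The claim follows from Propositions 1 and 2, as $\Theta_2^P$ is closed under complement. □

Finally we turn to the class from [9]. An AF is *$k$-stable-consistent* under semi-stable semantics if $|U(E)|\le k$ for all its semi-stable extensions $E$. We treat this condition as a promise on the input.

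**Theorem 5.** *For AFs that are $1$-stable-consistent under semi-stable semantics, $Cred_{sem}$ is $\mathrm{BH}_3$-complete and $Skept_{sem}$ is $\mathrm{coBH}_3$-complete. For $k$-stable-consistent AFs with fixed $k\ge2$, both problems are $\Theta_2^P$-complete.*

*Proof.* Let $k=1$. Hardness follows from Theorem 2, since AFs with $|core(F)|\le1$ satisfy the promise. For membership consider three nested NP conditions:

1. There is a stable extension, or a marked admissible set $E$ with $|U(E)|=1$.
2. There is a stable extension.
3. There is a marked stable extension.

Under the promise, a marked semi-stable extension exists iff an odd number of these conditions hold.

Let $k\ge2$. For each $Y\subseteq A$ with $|Y|\le k$, ask in parallel whether $Y$ is the undecided set of an admissible set, and whether it is that of a marked one. Under the promise, the minimal sets $Y$ with a positive first answer are exactly the undecided sets of semi-stable extensions. The second answers for these sets decide the instance.

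For hardness, pad a chain to even length $2h$. Let $K=\{p_0,\dots,p_h,q_1,\dots,q_h\}$ and put
$$W_{2j}=K\setminus\{p_j\}\quad(0\le j\le h),\qquad W_{2j-1}=K\setminus\{p_j,q_j\}\quad(1\le j\le h).$$
Condition (L1) is clear. Condition (L2) holds because every set preceding $W_{2j-1}$ omits some $p_l$ with $l<j$. Every preferred extension of $F^1_{\Phi,W}$ has an undecided set $K\setminus W_i$, which has at most two elements. So the promise holds, and (F1) and Proposition 1 complete the proof. □
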